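# Gaussian Data and the Minimal Number of Critical Points of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functions computed by a quadratic network with $n$ inputs and $r<n$ neurons are the symmetric matrices of rank at most $r$. For Gaussian data, a generic teacher-student loss is known to have exactly $\binom nr$ critical points of rank $r$. We prove that this number is a universal minimum. Every coercive analytic loss in general position has at least $\binom nr$ such critical points, and two more for each bad local minimum. The proof combines Smith theory with a new property of the mod 2 intersection complex of symmetric determinantal varieties. We then determine, at every width, all inner products that attain the bound for generic teachers. They include a new family for which the Eckart-Young Theorem holds without orthogonal symmetry. Finally, we show that a data distribution attains the bound if and only if its fourth moments are Gaussian. Every other distribution produces bad local minima for an open set of teachers, at every width $r<n$ and for every choice of signs of the output weights.

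## 1 Introduction

Most exact descriptions of neural network landscapes assume Gaussian inputs. To interpret them, one needs to know where Gaussian data stands among all distributions. It could be typical, it could be one favorable case among many, or other data could give a simpler landscape still.

Arjevani, Bruna, Kileel, Polak and Trager [1] provide a setting in which this question is precise. They consider networks
$$f_{\mathcal W}(x)=\sum_{i=1}^r\alpha_i(w_i\cdot x)^2=x^\top Sx,\qquad S=\sum_{i=1}^r\alpha_iw_iw_i^\top .$$
Fitting a teacher $x^\top Tx$ on data $x\sim\mathcal D$ is a low-rank approximation problem for the squared norm $Q_{\mathcal D}(S)=\mathbb E(x^\top Sx)^2$. For Gaussian data, they show that a generic teacher has exactly $\binom nr$ critical students of rank $r$, as for the Frobenius norm [8]. They also construct heavy-tailed distributions and teachers with $(3^n-1)/2$ critical students of rank one, and they introduce a discriminant that records where the landscape changes.

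In this paper, we settle the question for all distributions and all widths $r<n$. Gaussian data gives the fewest critical points, and it is the only data that does so, up to equality of fourth moments.

The closest earlier result is due to Kozhasov, Muniz, Qi and Sodomaco [11, Theorem 4.2]. They prove the lower bound $n$ for rank one and any inner product. In higher rank, the function space is singular along all the lower ranks, and its smooth part is noncompact and has $r+1$ components. Minimizing over students with a prescribed column space gives a function on a Grassmannian. However, that function has additional critical points coming from students of lower rank, so the ordinary Morse inequalities do not give the bound. We construct a cohomology theory that does not detect these students.

**Summary of main results.**

- **A universal lower bound.** A coercive analytic loss in general position has at least $\binom nr+2b$ critical points of rank $r$, where $b$ is its number of bad local minima (Theorem 1). The loss need not be quadratic or convex.
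- **A new Eckart-Young Theorem.** We describe all critical points and their indices for the squared norms $\operatorname{tr}(S^2)-\frac1r\operatorname{tr}(S)^2+\operatorname{tr}(\Phi S)^2$ (Theorem 4).
- **The equality case.** We classify the inner products that attain the bound. They are also exactly those without bad local minima, and those whose real discriminant has no walls (Theorem 5).
- **Uniqueness of Gaussian data.** A distribution has these properties at one width if and only if it has Gaussian fourth moments (Theorem 10).

**Notation and preliminaries.** Throughout, $1\le r<n$, $E=\mathbb R^n$ and $V=\operatorname{Sym}^2E$. For vectors we write $uv=uv^\top+vu^\top$. For subspaces $U,W\subset E$, we write $UW$ for the span of the products $uw$, and $U^2=UU$. A symmetric matrix $\Phi$ also denotes the functional $\Phi(S)=\operatorname{tr}(\Phi S)$, and gradients refer to this pairing.

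The manifold $\mathcal S(r;n)$ of matrices of rank $r$ has connected components $\mathcal S^{p,q}$, indexed by the signatures with $p+q=r$. A point $S$ is critical for $\ell|_{\mathcal S(r;n)}$ if and only if $\nabla\ell(S)S=0$ [1, §4.1]. We call a local minimum on $\mathcal S(r;n)$ *bad* if some matrix **of the same signature** has smaller loss. Any weights representing it are then a local minimum of the training loss, and some network with the same signs $\operatorname{sgn}\alpha_i$ does better.

We identify an inner product on $V$ with its quadratic form $Q$. Its operator $\mathsf Q$ is defined by $Q(S,S')=\operatorname{tr}((\mathsf QS)S')$. The dual inner product $Q^*$ on $\operatorname{Sym}^2E^*$ has operator $\mathsf Q^{-1}$. The teacher-student loss is $h_T(S)=Q(S-T)$, and *generic* means outside a proper algebraic subset. The *ED degree* is the number of complex critical points of rank $r$ of $h_T$ for generic $T$ [5]. The *focal locus* is the set of real $T$ for which $h_T|_{\mathcal S(r;n)}$ has a degenerate critical point.

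## 2 Critical Points of General Losses

**Section overview.** We state the lower bound and prove it by Morse theory on complex matrices. The coefficients are a complex of sheaves that ignores the critical points of lower rank. Localizing with respect to complex conjugation then removes the critical points that are not real.

### 2.1 The lower bound

Let $V_{\mathbb C}=\operatorname{Sym}^2\mathbb C^n$, let $X_j\subset V_{\mathbb C}$ be the variety of matrices of rank at most $j$, and set
$$\Lambda_j=\{(S,N)\in V_{\mathbb C}\times V_{\mathbb C}:\ NS=0,\ \operatorname{rk}S\le j,\ \operatorname{rk}N\le n-j\}.$$
Under the pairing $\operatorname{Re}\operatorname{tr}(NS)$, this is the closure of the conormal bundle to the matrices of rank $j$. It is irreducible and has the same dimension as $V_{\mathbb C}$.

We say that a smooth function $\ell:V\to\mathbb R$ is *regular* if every real $S$ with $(S,\nabla\ell(S))\in\Lambda_r$ has rank exactly $r$ and is a nondegenerate critical point on $\mathcal S(r;n)$.

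For any $\ell$, the function $\ell(S)-\operatorname{tr}(MS)$ is regular for almost all $M$. To see this, consider the map $(S,N)\mapsto\nabla\ell(S)-N$ on the real points of $\Lambda_r$. The exceptional $M$ are its values on the lower-dimensional set $\{\operatorname{rk}S<r\}$, together with its critical values on the complement. By Sard's theorem they form a null set. In particular, $h_T$ is regular for generic $T$.

**Theorem 1.** *Let $\ell:V\to\mathbb R$ be real-analytic and regular, with $\ell(S)\to\infty$ as $\|S\|\to\infty$. If $\ell$ has $b$ bad local minima on $\mathcal S(r;n)$, then*
$$\#\operatorname{Crit}(\ell|_{\mathcal S(r;n)})\ \ge\ \binom nr+2b .$$

Some regularity is necessary, since $\ell(S)=\operatorname{tr}(S^2)$ has no critical point of rank $r$.

### 2.2 The intersection complex

Let $k=\mathbb F_2$. We write $\mathcal I$ for the intersection complex of $X_r$ with coefficients in $k$ [7], viewed on $V_{\mathbb C}$ and normalized to be the constant sheaf on the matrices of rank $r$. Up to a shift, it is a simple perverse sheaf.

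We use the following facts about the microsupport $SS$ of a complex $\mathcal F$, for which we refer to [9].

1. If $F$ is a real $C^1$ function and $(x,dF_x)\notin SS(\mathcal F)$, then $(R\Gamma_{\{F\ge F(x)\}}\mathcal F)_x=0$. Where $SS(\mathcal F)$ lies in the zero section, the cohomology sheaves of $\mathcal F$ are locally constant (§§5.1, 5.4).
2. If $\mathcal F$ is constructible for the rank stratification, then $SS(\mathcal F)$ is a union of some of the $\Lambda_j$. It contains $\Lambda_0$ if and only if the vanishing cycles at $0$ of the function $\operatorname{tr}$ are nonzero, because $(0,I)$ lies in no other $\Lambda_j$ (§§7.5, 8.5, 8.6).
3. Up to a shift, the Fourier-Sato transform is a self-equivalence of the category of $\mathbb C^*$-conic perverse sheaves on $V_{\mathbb C}$. It exchanges the constant sheaf with the skyscraper at $0$. On microsupports, it exchanges $\Lambda_j$ with $\Lambda_{n-j}$ (Theorems 3.7.9 and 5.5.5, Proposition 10.3.18).

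**Theorem 2.** *With coefficients in $\mathbb F_2$, we have $SS(\mathcal I)=\Lambda_r$.*

In characteristic zero this is false: the component $\Lambda_{r-1}$ also appears whenever $n-r$ is odd (see [12]). The dependence of characteristic cycles on the coefficient field is studied in [15]. Microlocal methods for rank stratifications are developed in [3].

*Proof.* We use induction on $r$, for all $n>r$ at once. Near a matrix of rank $j$ with $0<j<r$, the Schur complement identifies $X_r$ with the product of a manifold and $X_{r-j}\subset\operatorname{Sym}^2\mathbb C^{n-j}$. By induction, $\Lambda_j$ does not occur. Thus $SS(\mathcal I)\subset\Lambda_r\cup\Lambda_0$, and it remains to exclude $\Lambda_0$.

Suppose that $r=1$. The map $z\mapsto zz^\top$ identifies $X_1$ with $\mathbb C^n/\pm1$, which is the cone over $\mathbb{RP}^{2n-1}$. The stalk of $\mathcal I$ at $0$ is therefore $H^{\le n-1}(\mathbb{RP}^{2n-1};k)$. The Milnor fiber of $\operatorname{tr}$ is $\{z^\top z=1\}/\pm1$, which retracts onto the linear subspace $\mathbb{RP}^{n-1}$ given by real $z$. The restriction
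$$H^{\le n-1}(\mathbb{RP}^{2n-1};k)\longrightarrow H^*(\mathbb{RP}^{n-1};k)$$
is an isomorphism. Hence the vanishing cycles are zero.

Suppose that $r\ge2$. The Fourier transform $\widehat{\mathcal I}$ is simple, and its microsupport lies in $\Lambda_{n-r}\cup\Lambda_n$. Since $\Lambda_n$ is the zero section, $\widehat{\mathcal I}$ is a shifted local system on $V_{\mathbb C}\setminus X_{n-r}$. This set is simply connected, because $X_{n-r}$ has complex codimension $r(r+1)/2\ge3$.

If $\Lambda_0\subset SS(\mathcal I)$, then this constant local system is nonzero. By simplicity, $\widehat{\mathcal I}$ is then a shifted constant sheaf on $V_{\mathbb C}$. So $\mathcal I$ is supported at $0$, a contradiction. ∎

### 2.3 Proof of the lower bound

*Step 1: Smith localization.* Let $G=\mathbb Z/2$ act on $V_{\mathbb C}$ by conjugation. The complex $\mathcal I$ is $G$-equivariant, since it is obtained from a constant sheaf by direct images and truncations along invariant strata.

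For a bounded equivariant complex $\mathcal F$ and an invariant locally closed set $A$, multiplication by the generator of $H^1(G;k)$ identifies the groups $H^i_G(A;\mathcal F)$ for all large $i$. We denote this common group, the Tate cohomology, by $\widehat H(A;\mathcal F)$. It has three standard properties (see [13], and [14] for Smith theory of sheaves).

- A distinguished triangle of complexes gives an exact triangle of vector spaces.
- If $A$ is compact, restriction gives $\widehat H(A;\mathcal F)\cong\widehat H(A\cap V;\mathcal F)$. Indeed, $G$ acts freely on the complement, which therefore contributes only in bounded degrees.
- If $A\subset V$ is a manifold, then $\widehat H(A;k)=\bigoplus_iH^i(A;k)$.

We put $\mathcal H=\widehat H(V_{\mathbb C};\mathcal I)$.

*Step 2: Sublevel sets.* Let $\ell$ be any coercive analytic function for which the real solutions of $(S,\nabla\ell(S))\in\Lambda_r$ form a compact set $C$. For $K>0$, define
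$$F(S+iA)=\ell(S)+K\operatorname{tr}(A^2),\qquad \Omega_c=\{F<c\},\qquad \mathcal H_c=\widehat H(\Omega_c;\mathcal I).$$
The function $F$ is proper, analytic and invariant. Call $c$ *critical* if some $Z\in F^{-1}(c)$ has $(Z,dF_Z)\in\Lambda_r$. The real points with this property are those of $C$.

Bounded intervals contain finitely many critical values [9, Proposition 8.3.12]. By Theorem 2 and the microlocal Morse lemma [9, Corollary 5.4.19], $R\Gamma(\Omega_c;\mathcal I)$ does not change between them. At a critical value $c$, for small $\varepsilon>0$, there is an equivariant distinguished triangle
$$R\Gamma(F^{-1}(c);\mathcal M_c)\to R\Gamma(\Omega_{c+\varepsilon};\mathcal I)\to R\Gamma(\Omega_c;\mathcal I)\to,\qquad \mathcal M_c=(R\Gamma_{\{F\ge c\}}\mathcal I)|_{F^{-1}(c)} .$$
By Theorem 2 again, the stalks of $\mathcal M_c$ vanish at real points outside $C$. Step 1 gives an exact triangle
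$$R_c\to\mathcal H_{c+\varepsilon}\xrightarrow{\ \rho_c\ }\mathcal H_c\to R_c,\qquad R_c=\widehat H(C\cap\ell^{-1}(c);\mathcal M_c).\tag{1}$$
Thus $\mathcal H_c$ changes only at the values in $\ell(C)$, and it vanishes for $c\ll0$.

For $c\gg0$, the restriction $\mathcal H\to\mathcal H_c$ is an isomorphism. To see this, choose open balls centered at $0$, and $c'>c$, with $B'\subset\Omega_c\subset B\subset\Omega_{c'}$. Since $\mathcal I$ is conic, $\mathcal H$ restricts isomorphically to both balls. The ball $B'$ gives injectivity. The isomorphism $\mathcal H_{c'}\to\mathcal H_c$ factors through $\widehat H(B;\mathcal I)$, which gives surjectivity.

*Step 3: The dimension of $\mathcal H$.* Apply Step 2 to $\ell(S)=\operatorname{tr}((S-I)^2)$ and $K=1$, so that $F(Z)$ is the squared Hermitian norm of $Z-I$. Here $C$ consists of the orthogonal projectors of rank $r$. It is a real Grassmannian, and it lies at level $n-r$.

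This level is the minimum of $F$ on $X_r$, because $I-Z$ is the identity on $\ker Z$. Hence $\mathcal M_{n-r}$ restricts to $k$ on $C$. The Schubert cells give a basis of the mod 2 homology of $C$, so (1) yields
$$\dim\mathcal H=\binom nr.\tag{2}$$

*Step 4: Counting.* Now let $\ell$ be as in Theorem 1, so that $C=\operatorname{Crit}(\ell|_{\mathcal S(r;n)})$. We may assume that $C$ is finite.

At $S\in C$, invariance under conjugation splits the Hessian of $F|_{X_r}$ into real and imaginary blocks. The real block is the Hessian of $\ell|_{\mathcal S(r;n)}$. The imaginary block is $2K\operatorname{tr}(A^2)$ plus a form independent of $K$. We choose $K$ so large that it is positive definite at all points of $C$. Each $S\in C$ is then a Morse critical point of $F|_{X_r}$ and contributes one dimension to $R_{\ell(S)}$.

By (1), $\#C=\sum_c(\dim\ker\rho_c+\dim\operatorname{coker}\rho_c)$. By (2), $\binom nr=\sum_c(\dim\ker\rho_c-\dim\operatorname{coker}\rho_c)$. Therefore
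$$\#C=2\sum_c\dim\ker\rho_c-\binom nr.\tag{3}$$

Let $J_c=\ker(\mathcal H\to\mathcal H_c)$. Then $J_c/J_{c+\varepsilon}$ embeds in $\ker\rho_c$, and the dimensions of these quotients add up to $\binom nr$. Suppose that there are $b_c$ bad local minima at level $c$. Restriction to these points defines a map $\mathrm{ev}:\ker\rho_c\to k^{b_c}$.

This map is onto. Each of the minima is a strict local minimum of $F|_{X_r}$, so it lies in its own small component of $X_r\cap\Omega_{c+\varepsilon}$. The unit class of that component belongs to $\ker\rho_c$.

On the other hand, $\mathrm{ev}$ vanishes on $J_c/J_{c+\varepsilon}$. Indeed, the value of a class in $\mathcal H$ is constant along each connected manifold $\mathcal S^{p,q}$. If $\mathcal S^{p,q}$ contains a bad minimum at level $c$, then it meets $\Omega_c$, where the classes in $J_c$ vanish.

It follows that $\dim\ker\rho_c\ge\dim(J_c/J_{c+\varepsilon})+b_c$. Summing over $c$ and substituting in (3) proves Theorem 1. ∎

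## 3 Teacher-Student Problems

**Section overview.** We determine when $h_T$ attains the lower bound for generic $T$. We first solve the approximation problem explicitly for a family of inner products. We then show that there are no other examples, apart from simple variations in rank one and corank one. The main tool is a reduction to $2\times2$ matrices.

### 3.1 Standard inner products

For a positive definite quadratic form $\Sigma$ on $E$, let
$$L^r_\Sigma(S)=\operatorname{tr}\big((\Sigma S)^2\big)-\tfrac1r\operatorname{tr}(\Sigma S)^2 .$$
We call an inner product *$r$-standard* if
$$Q=L^r_\Sigma+\Phi^2\tag{4}$$
for some quadratic form $\Phi$ on $E$, regarded as a functional on $V$. A change of basis reduces to $\Sigma=I$. The restriction of (4) to $H^2$, for a subspace $H\subset E$, has the same form with $\Sigma$ and $\Phi$ restricted to $H$.

For a subspace $U$ of dimension $r$, let $P_U\in U^2$ be the inverse of $\Sigma|_U$. When $\Sigma=I$, this is the orthogonal projector onto $U$. On $U^2$, the form $L^r_\Sigma$ is positive semidefinite with kernel $\mathbb RP_U$, so $\Phi(P_U)\ne0$. As the Grassmannian is connected, we always choose the sign of $\Phi$ so that
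$$\Phi(P_U)>0\quad\text{for all }U.\tag{5}$$

**Lemma 3.** *Let $Q$ be as in (4). Then $Q^*=L^{n-r}_{\Sigma^{-1}}+\Psi^2$ for some $\Psi$. If $n=r+1\ge3$, then $Q$ determines $\Sigma$ and $\Phi$.*

*Proof.* Take $\Sigma=I$. The operator of $L^r_I$ is $\mathsf LS=S-\frac1r\operatorname{tr}(S)I$. Its inverse is $N\mapsto N-\frac1{n-r}\operatorname{tr}(N)I$, the operator of $L^{n-r}_I$. The difference $\mathsf Q^{-1}-\mathsf L^{-1}=-\mathsf Q^{-1}(\mathsf Q-\mathsf L)\mathsf L^{-1}$ has rank one, so $Q^*=L^{n-r}_I\pm\Psi^2$. The sign is positive because $L^{n-r}_I(I)<0$.

If $n=r+1$, then $L^1_{\Sigma^{-1}}$ vanishes in rank one. So $Q^*$ determines $\pm\Psi$, and hence $L^1_{\Sigma^{-1}}$. Diagonalize two candidates for $\Sigma^{-1}$ simultaneously, with positive entries $\sigma_i$ and $\sigma_i'$. Evaluating on $e_ie_j$ gives $\sigma_i\sigma_j=\sigma_i'\sigma_j'$ for $i\ne j$. Since $n\ge3$, we get $\sigma=\sigma'$. Then (4) and (5) determine $\Phi$. ∎

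**Theorem 4** (Eckart-Young Theorem for standard inner products)**.** *Let $Q=L^r_I+\Phi^2$ be positive definite. For a generic teacher $T$, put $M_s=\mathsf QT-s\Phi$ for $s\in\mathbb R$.*

- *There are exactly $\binom nr$ pairs $(s,\mathcal J)$ in which $\mathcal J$ indexes $r$ eigenvalues $\lambda_i$ of $M_s$ with sum zero. If $U$ is the span of the corresponding eigenvectors, then*
$$S=(M_s+\mu I)P_U,\qquad \mu=\frac{s-\Phi(M_sP_U)}{\Phi(P_U)},\tag{6}$$
*is a critical point of $h_T$ of rank $r$. These are all the critical points of rank $r$, real or complex.*
- *The index of (6) is the number of pairs $(i,j)\in\mathcal J\times\mathcal J^c$ with $(\lambda_i-\lambda_j)/(\lambda_i+\mu)<0$.*

*Moreover, the focal locus has codimension at least two.*

*Proof.* For a matrix $A$, let $A^{[r]}$ denote its action as a derivation on $\bigwedge^r\mathbb R^n$. The eigenvalues of $A^{[r]}$ are the sums of $r$ eigenvalues of $A$. By (5), $\Phi^{[r]}$ is positive definite. The symmetric pencil $M_s^{[r]}=M_0^{[r]}-s\Phi^{[r]}$ is therefore singular only for real $s$, and its nullities add up to $\binom nr$. This counts the pairs $(s,\mathcal J)$.

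Let $\mathcal Z$ be the set of teachers such that some $M_s$ has both a repeated eigenvalue and $r$ eigenvalues with sum zero. Real symmetric matrices with a repeated eigenvalue have codimension two. They form a union of lines $A+\mathbb RI$, and the second condition selects finitely many points on each line. Allowing for the parameter $s$, we find that $\mathcal Z$ has codimension at least two.

Let $S$ be a complex critical point of rank $r$, with column space $U$. Put $s=\Phi(S)$ and $\mu=\operatorname{tr}(S)/r$. Then
$$N:=\tfrac12\nabla h_T(S)=S-\mu I-M_s$$
vanishes on $U$. So $U$ is invariant under $M_s$, and $\operatorname{tr}(M_s|_U)=\operatorname{tr}S-r\mu=0$. This says that $\bigwedge^rU\subset\ker M_s^{[r]}$, so $s$ is real. If $T\notin\mathcal Z$, then $U$ is spanned by real eigenvectors of $M_s$, and $S$ is given by (6).

Conversely, (6) satisfies $\Phi(S)=s$, $\operatorname{tr}S=r\mu$ and $N|_U=0$. Thus $(S,N)\in\Lambda_r$, and regularity of $h_T$ gives $\operatorname{rk}S=r$. Since $S$ determines $s$ and $U$, these $\binom nr$ points are distinct.

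Finally, consider any real critical point of rank $r$, for any teacher. In an eigenbasis of $M_s$ adapted to $U$, nearby matrices of rank $r$ have the form
$$\begin{pmatrix}S_U+Z&B\\B^\top&B^\top(S_U+Z)^{-1}B\end{pmatrix},\qquad S_U=\operatorname{diag}(\lambda_i+\mu)_{i\in\mathcal J}.$$
Regard $Z$ and $B$ as symmetric $n\times n$ matrices in the obvious way. The second-order term of $h_T$ is
$$Q(Z+B)-2\sum_{i,j}\frac{\lambda_j+\mu}{\lambda_i+\mu}B_{ij}^2
=Q\Big(Z+\frac{\Phi(B)}{\Phi(P_U)}P_U\Big)+2\sum_{i,j}\frac{\lambda_i-\lambda_j}{\lambda_i+\mu}B_{ij}^2,$$
with sums over $\mathcal J\times\mathcal J^c$. This gives the index. It also shows that the focal locus lies in $\mathcal Z$. ∎

### 3.2 The equality case

We define a class $\mathcal E_r$ of inner products as follows.

- If $2\le r\le n-2$, then $Q\in\mathcal E_r$ means that $Q$ is $r$-standard.
- If $r=1$, it means that $v\mapsto Q(vv^\top)$ is the square of a quadratic form.
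- If $r=n-1$, it means that $\xi\mapsto Q^*(\xi\xi^\top)$ is the square of a quadratic form.

By Lemma 3, $r$-standard inner products always lie in $\mathcal E_r$. For $n=2$, the last two conditions agree by Lemma 7 below.

**Theorem 5.** *Let $Q$ be an inner product on $V$, and fix any signature with $p+q=r$. The following are equivalent.*

*(a) $Q\in\mathcal E_r$.*

*(b) The ED degree equals $\binom nr$.*

*(c) For generic $T$, the loss $h_T$ has exactly $\binom nr$ critical points on $\mathcal S(r;n)$.*

*(d) For generic $T$, the loss $h_T$ has no bad local minimum in $\mathcal S^{p,q}$.*

*(e) The focal locus has codimension at least two.*

*If these conditions fail, a nonempty open set of teachers has a nondegenerate bad local minimum in $\mathcal S^{p,q}$ and at least $\binom nr+2$ critical points on $\mathcal S(r;n)$.*

**Remark 6.** The orthogonally invariant inner products covered by [1, §4.2] are the cases $\Sigma,\Phi\in\mathbb RI$ of (4). Since positive definiteness is an open condition, $\Phi$ can be perturbed in any direction. For example, with $n=4$, the inner product
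$$Q(S)=\operatorname{tr}(S^2)-\tfrac12\operatorname{tr}(S)^2+(\operatorname{tr}S+S_{44})^2$$
gives exactly six critical points of rank two for a generic teacher.

For $r\ge2$ and $\Phi\notin\mathbb RI$, no change of basis makes $L^r_I+\Phi^2$ orthogonally invariant, because it does not lie in $\mathcal E_1$. Indeed, an identity $(1-\frac1r)|v|^4+(v^\top\Phi v)^2=f(v)^2$ would make both $f(v)\pm v^\top\Phi v$ multiples of the irreducible real polynomial $|v|^2$.

### 3.3 Reduction to two dimensions

Call an inner product $Q$ on $\operatorname{Sym}^2\mathbb R^2$ *round* if $Q(yy^\top)=\phi(yy^\top)^2$ for some linear functional $\phi$, its *axis*. Equivalently, $Q=\phi^2-\beta\det$ for some $\beta\in\mathbb R$.

A smooth family of functions $g_s$, $|s|\le s_0$, *folds* on a compact region $D$ of a manifold if:

- no $g_s$ has a critical point on $\partial D$;
- $g_{s_0}$ has no critical point in $D$;
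- $g_{-s_0}$ has a nondegenerate local minimum in $D$ whose value exceeds $\min_Dg_{-s_0}$.

These conditions persist under $C^2$-small perturbations. Part (iii) of the next lemma uses a classical idea from the theory of taut submanifolds: varying curvature creates extra critical points of distance functions [2, 4].

**Lemma 7.** *Let $Q$ be an inner product on $\operatorname{Sym}^2\mathbb R^2$.*

*(i) Roundness is given by one polynomial equation in the coefficients of $Q$, and $Q$ is round if and only if $Q^*$ is.*

*(ii) If $Q$ and $Q-\psi^2$ are round inner products, with $\psi$ linear, then $\psi$ is a multiple of the axis of $Q$.*

*(iii) If $Q$ is not round, there is an affine family of linear functionals $\lambda_s$ such that $Q-2\lambda_s$ folds on a small rectangle in the cone $\{yy^\top:y\ne0\}$.*

*Proof.* (i) In a suitable $Q$-orthonormal basis, $\det=d_0z_0^2-d_1z_1^2-d_2z_2^2$ with all $d_i>0$. Some form $Q+\beta\det$ is a square exactly when $d_1=d_2$. This is the vanishing of the discriminant of the characteristic cubic of the pencil. The form dual to $\det$ is a multiple of $\det$, so passing to $Q^*$ inverts the $d_i$, up to a common factor.

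(ii) Let $\phi$ and $\phi'$ be the two axes. As binary forms in $y$, we have $(\phi-\psi)(\phi+\psi)=\phi'^2$. The form $\phi'$ is definite, hence irreducible over $\mathbb R$. So both factors are multiples of $\phi'$.

(iii) Parameterize the curve $\{yy^\top:Q(yy^\top)=1\}$ by arclength $\gamma(\theta)$. Let $\nu$ be its unit normal in the sphere and $\kappa$ its geodesic curvature, so that $\gamma''=-\gamma+\kappa\nu$ and $\nu'=-\kappa\gamma'$. If $\kappa$ were constant, the curve would be a circle. Since the cone spans the space, this circle would lie in a plane $\{\phi=1\}$, and $Q$ would be round. We may therefore assume that $\kappa\kappa'\ne0$ at $\theta=0$.

Define $\lambda_s$ by requiring that $f_s=\lambda_s\circ\gamma$ satisfy $f_s(0)=1$, $f_s'(0)=s$ and $f_s''(0)=0$. Then $f_0'''(0)=\kappa'(0)/\kappa(0)$, and we may take it positive by reversing $\theta$. For some $a>0$, we have
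$$f_s'(\theta)=a\theta^2(1+O(\theta))+s(1+O(\theta)),\qquad (Q-2\lambda_s)(\rho\gamma(\theta))=(\rho-f_s(\theta))^2-f_s(\theta)^2 .$$
Take $D=\{|\theta|\le\eta,\ |\rho-1|\le\frac12\}$, with $\eta$ small and then $s_0$ small. Critical points in $D$ correspond to zeros of $f_s'$. There are none for $s>0$, and two simple ones near $0$ for $s<0$. One of these is a local maximum of $f_s$. Its value tends to $1$ as $s\to0$, whereas $f_0(\eta)>1$. So the family folds. ∎

For a subspace $K\subset E$, let $Q/K$ be the quotient inner product on $V/KE=\operatorname{Sym}^2(E/K)$. We say that $Q$ satisfies $(\mathrm R_r)$ if the following hold for all subspaces $U_0\subset U_1$ of dimensions $r-1$ and $r+1$.

- **(R1)** The quotient inner product on $U_1^2/U_0U_1=\operatorname{Sym}^2(U_1/U_0)$ is round. Denote its axis by $\phi$.
- **(R2)** If $Y\in U_1^2$ is orthogonal to $U_0U_1$, and its class $\bar Y$ has $\phi(\bar Y)=0$, then $Y$ is orthogonal to $U_0E$.

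**Proposition 8.** *If $Q$ does not satisfy $(\mathrm R_r)$, then for each signature with $p+q=r$ there is a segment of teachers $T_s$ such that $h_{T_s}$ folds on a compact region of $\mathcal S^{p,q}$.*

*Proof.* Assume that there is no such segment. Replacing $(S,T)$ by $(-S,-T)$, we may suppose that $p\ge1$. Given $U_0\subset U_1$, choose a basis in which they are spanned by the first $r-1$ and $r+1$ vectors. Below, the indices range over $i<r$ and $j>r+1$, and $2\times2$ matrices $Y$ are placed in rows and columns $r,r+1$.

Choose numbers $a_i$, of which $p-1$ are positive and $q$ are negative, and numbers $\nu_j>0$. Define
$$Q_{a,\nu}(Y)=\min_{Z\in U_0E}\Big[Q(Y+Z)+\sum_{i,j}a_i\nu_jZ_{ij}^2\Big].\tag{7}$$
For small $\nu$, the bracket is positive definite in $(Y,Z)$. We claim that $Q_{a,\nu}$ is then round.

If it is not, take $\lambda_s$ from Lemma 7(iii), and apply it to the middle $2\times2$ block of a matrix in $V$. For $\delta>0$, let $A_\delta=\delta^{-2}\operatorname{diag}(a)^{-1}$ and consider
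$$\ell_s(S)=Q\big(S-(A_\delta\oplus0)\big)+\delta^{-2}\sum_j\nu_jS_{jj}-2\lambda_s(S).$$
Up to additive constants, this is $h_{T_s}$ for a segment of teachers. We use local coordinates $(y,z,Z)\in\mathbb R^2\times\mathbb R^{n-r-1}\times U_0E$ on $\mathcal S^{p,q}$, with $y\neq0$, given by
$$Z=\begin{pmatrix}Z_0&B\\B^\top&0\end{pmatrix},\qquad w=\begin{pmatrix}y\\ \delta z\end{pmatrix},\qquad S=\begin{pmatrix}A_\delta+Z_0&B\\B^\top&B^\top(A_\delta+Z_0)^{-1}B+ww^\top\end{pmatrix}.$$
Since $(A_\delta+Z_0)^{-1}=\delta^2\operatorname{diag}(a)+O(\delta^4)$, the function $\ell_s$ converges as $\delta\to0$, in $C^2$ on compact sets, to
$$Q(yy^\top+Z)+\sum_{i,j}a_i\nu_jZ_{ij}^2+\sum_j\nu_jz_j^2-2\lambda_s(yy^\top).$$
Translate $Z$ by the minimizer in (7). The limit becomes $(Q_{a,\nu}-2\lambda_s)(yy^\top)$ plus a positive definite form in $(z,Z)$, so it folds on the product of $D$ and a ball. Hence $\ell_s$ folds for small $\delta$. This contradicts our assumption and proves the claim.

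The coefficients of $Q_{a,\nu}$ are rational functions of $(a,\nu)$, and roundness holds on an open set of parameters. By Lemma 7(i), it holds for all positive $a$ and $\nu$, and for all positive definite limits of these forms.

Let $\pi$ be the orthogonal projection with kernel $U_0U_1$. Sending all parameters to $+\infty$ shows that $Q(\pi Y)$ is round, which is (R1). Now fix one pair $a_i=\nu_j=1$ and send the other parameters to $+\infty$. We find that
$$Q(\pi Y)-\frac{Q(\pi Y,e_ie_j)^2}{1+Q(\pi(e_ie_j))}$$
is round. By Lemma 7(ii), $Q(\pi Y,e_ie_j)=0$ whenever $\phi(\bar Y)=0$. The products $e_ie_j$ span $U_0E$ modulo $U_0U_1$, so (R2) follows. ∎

**Proposition 9.** *If $Q$ satisfies $(\mathrm R_r)$, then $Q\in\mathcal E_r$.*

This is a statement of linear algebra, and we prove it in the appendix.

*Proof of Theorem 5.* We first show that (a) implies (b) and (e). For standard inner products, this is Theorem 4.

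If $r=1$ and $Q(vv^\top)=(v^\top\Phi v)^2$ with $\Phi$ positive definite, then $Q$ agrees on $X_1$ with the $1$-standard inner product $\operatorname{tr}((\Phi S)^2)$. The two families of losses on $X_1$ differ only by constants and an invertible linear change of the teacher.

If $r=n-1$, consider the map $e_Q(S,N)=S+\mathsf Q^{-1}N$ on pairs with $NS=0$, $\operatorname{rk}S=n-1$ and $\operatorname{rk}N=1$. Its complex degree is the ED degree. Its real critical values form the focal locus [1, §3.2], since a critical point with $S=T$ is never degenerate. The identity $\mathsf Qe_Q(S,N)=e_{Q^*}(N,S)$ reduces this case to rank one for $Q^*$.

Next, Theorem 1 shows that (b) implies (c) and that (c) implies (d).

Finally, suppose that (a) fails. Propositions 8 and 9 give a segment $T_s$ that folds on a region $D\subset\mathcal S^{p,q}$. All teachers near $T_{-s_0}$ have a nondegenerate bad local minimum in $D$. So (d) fails, and Theorem 1 gives the last assertion.

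If (e) held, a small generic translate of the segment would avoid the focal locus and would still fold. Along it, all critical points in $D$ would be nondegenerate and interior, so their number would be constant. This contradicts the definition of folding. ∎

## 4 Data Distributions

**Section overview.** We determine which members of $\mathcal E_r$ are induced by data. The symmetry of the moment tensor excludes all the new examples and leaves only the Gaussian ones.

Let $\mathcal D$ have finite fourth moments, and assume that $Q_{\mathcal D}$ is positive definite. We say that $\mathcal D$ has *Gaussian fourth moments* if $\mathbb E[x^{\otimes4}]$ is the fourth moment tensor of some $\mathcal N(0,C)$. Equivalently, $\mathbb E(v\cdot x)^4=3(v^\top Cv)^2$ for all $v$. The loss depends on $\mathcal D$ only through this tensor, so no property of the landscape can determine more.

**Theorem 10.** *Let $1\le r<n$ and $p+q=r$. For every such $\mathcal D$, a generic teacher has at least $\binom nr$ critical students of rank $r$. Exactly one of the following holds.*

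- *$\mathcal D$ has Gaussian fourth moments. Then a generic teacher has exactly $\binom nr$ critical students of rank $r$ and no bad local minimum. The focal locus has codimension at least two.*
- *$\mathcal D$ does not have Gaussian fourth moments. Then a nonempty open set of teachers has at least $\binom nr+2$ critical students of rank $r$, including a nondegenerate bad local minimum of signature $(p,q)$. The focal locus has codimension one.*

*Proof.* By Theorems 1 and 5, it suffices to show that $Q=Q_{\mathcal D}$ lies in $\mathcal E_r$ exactly in the first case. For $\mathcal N(0,C)$ we have $Q(S)=2\operatorname{tr}((CS)^2)+\operatorname{tr}(CS)^2$. This is $r$-standard, with $\Sigma=\sqrt2\,C$ and $\Phi=\sqrt{1+2/r}\,C$.

Conversely, let $Q\in\mathcal E_r$. If $r=1$, the claim follows from $Q(vv^\top)=\mathbb E(v\cdot x)^4$.

If $2\le r\le n-2$, choose coordinates with $\Sigma=I$ and $\Phi=\operatorname{diag}(\varphi_i)$. For $i\ne j$,
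$$\varphi_i\varphi_j-\tfrac1r=Q(e_ie_i^\top,e_je_j^\top)=\mathbb E[x_i^2x_j^2]=\tfrac14Q(e_ie_j^\top+e_je_i^\top)=\tfrac12 .$$
Since $n\ge3$, all the $\varphi_i$ are equal. Thus $\mathbb E(v\cdot x)^4=\frac32|v|^4$.

If $r=n-1$, we use a trace identity familiar from optimal design [10]. Choose coordinates with $Q^*(\xi\xi^\top)=|\xi|^4$. By orthogonal invariance, the inner product $Q_0$ of a suitable $\mathcal N(0,\sigma^2I)$ also satisfies $Q_0^*(\xi\xi^\top)=|\xi|^4$. Since $\mathsf Q=\mathbb E_{\mathcal D}[xx^\top\otimes xx^\top]$,
$$\operatorname{tr}(\mathsf Q_0^{-1}\mathsf Q)=\mathbb E_{\mathcal D}\,Q_0^*(xx^\top)=\mathbb E_{\mathcal D}\,Q^*(xx^\top)=\dim V .$$
In the same way, $\operatorname{tr}(\mathsf Q^{-1}\mathsf Q_0)=\dim V$. The eigenvalues $t_i>0$ of $\mathsf Q_0^{-1}\mathsf Q$ therefore satisfy $\sum_i(t_i+t_i^{-1}-2)=0$. Hence they all equal $1$, and $Q=Q_0$. ∎

**Corollary 11.** *The second alternative of Theorem 10 holds in each of the following cases.*

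*(i) The coordinates of $x$ are centered and i.i.d., with moments $\mu_4\ne3\mu_2^2$, and $Q_{\mathcal D}$ is positive definite.*

*(ii) Almost surely, when $\mathcal D$ is the empirical distribution of $m\ge\binom{n+1}2$ independent samples from a law with a density, including a Gaussian law.*

*Proof.* (i) The quartic $\mathbb E(v\cdot x)^4=3\mu_2^2|v|^4+(\mu_4-3\mu_2^2)\sum_iv_i^4$ is invariant under signed permutations. A positive quadratic square root would be invariant too, hence a multiple of $|v|^2$. This forces $\mu_4=3\mu_2^2$.

(ii) The inner product is almost surely positive definite [1, §3.1]. The condition that $\sum_i(x_i\cdot v)^4$ be the square of a complex quadratic form is Zariski closed in the sample. It fails for the sample $(e_1,e_2,0,\dots,0)$, so it has probability zero. ∎

## 5 Conclusions

The count $\binom nr$ in the Eckart-Young Theorem is forced by the topology of the function space of a quadratic network. No coercive analytic loss in general position has fewer critical points. Among data distributions, only those with Gaussian fourth moments attain this count for all generic teachers. Gaussian data is therefore the unique best case, and sampling from it already destroys this property.

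The bad teachers that we construct depend on the distribution, and they may be wider than the student and have output weights of both signs. Our results do not estimate how often they occur for a given random model of the teacher. That question remains open, as does the sharp lower bound on the number of real critical points for activations of higher degree.

## Appendix A. Proof of Proposition 9

We treat rank one and corank one directly, then rank two, and obtain the other ranks by duality. Two lemmas allow us to pass between dimensions.

**Lemma 12.** *If $Q$ satisfies $(\mathrm R_r)$ and $\dim K=j<r$, then $Q/K$ satisfies $(\mathrm R_{r-j})$.*

*Proof.* The relevant flags of $E/K$ come from flags $K\subset U_0\subset U_1$. The form in (R1) is $\operatorname{dist}(Y,U_0U_1)^2$ for $Q$, and $\operatorname{dist}(Y,U_0U_1+KE)^2$ for $Q/K$. Their difference is positive semidefinite, and by (R2) it vanishes on $\ker\phi$. It is therefore a multiple of $\phi^2$. So the second form is round, with an axis proportional to $\phi$.

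The matrices $Y$ in (R2) for $Q$ are orthogonal to $U_0E\supset KE$. Their classes modulo $KE$ are thus orthogonal to $U_0E/KE$. These classes map onto $\ker\phi$, so they are exactly the elements to be tested in (R2) for $Q/K$. ∎

**Lemma 13.** *Let $3\le m\le n$. Suppose that for every $m$-dimensional $H\subset E$ we have $Q|_{H^2}=L^r_{\Sigma_H}+\Phi_H^2$, with $\Sigma_H$ positive definite. Suppose also that $(\Sigma_H,\Phi_H)$ and $(\Sigma_{H'},\Phi_{H'})$ agree on $H\cap H'$ whenever this space has dimension $m-1$. Then $Q$ is $r$-standard.*

*Proof.* Any two $m$-dimensional subspaces containing a vector $v$ are joined by a chain of such subspaces, with consecutive intersections of dimension $m-1$. Hence the values of $\Sigma_H$ and $\Phi_H$ at $v$ do not depend on $H$. The resulting functions $\Sigma$ and $\Phi$ on $E$ are quadratic forms, because any three vectors lie in some $H$. The polarizations of $Q$ and $L^r_\Sigma+\Phi^2$ agree on all pairs $(uu^\top,vv^\top)$, so the two forms are equal. ∎

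*Proof of Proposition 9.*

**Rank one.** By (R1), the function $v\mapsto Q(vv^\top)^{1/2}$ is a positive definite quadratic form on every plane. By the Jordan-von Neumann theorem [6], it is a quadratic form on $E$.

**Corank one.** If $r=n-1$, then (R1) says that $Q/U_0$ is round for every $U_0$ of codimension two. Its dual is the restriction of $Q^*$ to $(U_0^\perp)^2$, where $U_0^\perp\subset E^*$ is the annihilator. By Lemma 7(i), the previous case applies to $Q^*$.

**Rank two, with $n\ge4$.** We proceed in three steps.

*Step 1: Three-dimensional subspaces.* Let $\dim H=3$ and $Q_H=Q|_{H^2}$. The corank one case gives $Q_H^*(\xi\xi^\top)=\Psi(\xi\xi^\top)^2$, with $\Psi$ positive definite. The quadrics that vanish on matrices of rank one are spanned by the $2\times2$ minors. So, for some symmetric $\Gamma$,
$$Q_H^*(N)=\Psi(N)^2-2\operatorname{tr}(\Gamma\operatorname{adj}N).$$

Given $v\ne0$, choose $N\ne0$ with $Nv=0$ and $\Psi(N)=0$. Then $N$ is indefinite of rank two, so $\operatorname{adj}N=-cvv^\top$ with $c>0$. Since $Q_H^*(N)>0$, we get $v^\top\Gamma v>0$. Thus $\Gamma$ is positive definite.

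The substitution $N\mapsto gNg^\top$ replaces $\Gamma$ by $\det(g)^2g^{-1}\Gamma g^{-\top}$, so we may assume that $\Gamma=I$. Since $-2\operatorname{tr}\operatorname{adj}N=L^1_I(N)$, the form $Q^*_H$ is $1$-standard. By Lemma 3,
$$Q_H=L^2_{\Sigma_H}+\Phi_H^2 .$$

*Step 2: The forms $\Sigma_H$ are proportional on common planes.* Fix a plane $U\subset E$, and let $\pi$ be the orthogonal projection of $V$ with kernel $U^2$. For $v,w\in E$, define a bilinear form on $U$ by
$$g_{v,w}(u,u')=Q\big(\pi(uv),\pi(u'w)\big).$$

Let $v\notin U$ and $H=U+\mathbb Rv$. We first show that $g_{v,v}$ is a positive multiple of $\Sigma_H|_U$. Scaling $v$ and changing it modulo $U$, we may assume that $\Sigma_H=I$ and that $v$ is a unit vector orthogonal to $U$. For $Z\in U^2$,
$$Q(uv+Z)=2|u|^2+L^2_I(Z)+\Phi_H(uv+Z)^2 .$$
The last two terms are nonnegative, and both vanish for a suitable $Z\in\mathbb RP_U$. Hence $g_{v,v}(u,u)=2|u|^2$.

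Next, suppose that $g_{v,v}(u,u_0)=0$ with $u,u_0\ne0$. We apply (R2) to $U_0=\mathbb Ru_0$, $U_1=H$ and $Y=\pi(uv)\in H^2$. This matrix is orthogonal to $U^2$ and to $u_0v$, hence to $U_0U_1$.

In the basis $\bar u,\bar v$ of $H/U_0$, the class $\bar Y$ has zero $(2,2)$ entry. It is therefore orthogonal to $\bar u\bar u^\top$ for the quadratic form $\det$. Since the quotient inner product is $\phi^2-\beta\det$, we obtain
$$0=Q(Y,uu^\top)=\phi(\bar Y)\,\phi(\bar u\bar u^\top).$$
Thus $\phi(\bar Y)=0$, and (R2) gives $g_{v,w}(u,u_0)=Q(Y,u_0w)=0$ for all $w$.

So $g_{v,w}$ vanishes on all $g_{v,v}$-orthogonal pairs. The operator that represents it with respect to $g_{v,v}$ then preserves every line, and is a scalar. We conclude that
$$g_{v,w}\in\mathbb R\,g_{v,v}\qquad\text{for all }v\notin U,\ w\in E.\tag{8}$$

Now let $v,w$ be independent modulo $U$, and note that $g_{w,v}$ is the transpose of $g_{v,w}$. If $g_{v,w}\ne0$, then (8) shows that $g_{v,v}$ and $g_{w,w}$ are proportional. If $g_{v,w}=0$, then $g_{v,v+w}=g_{v,v}$ and $g_{w,v+w}=g_{w,w}$ are nonzero, so both are proportional to $g_{v+w,v+w}$. In either case, $\Sigma_H|_U$ and $\Sigma_{H'}|_U$ are proportional for $H'=U+\mathbb Rw$.

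*Step 3: Gluing.* Let $U=H\cap H'$ be a plane and $P=(\Sigma_H|_U)^{-1}$. By Step 2, $P$ lies in the kernels of both $L^2_{\Sigma_H}$ and $L^2_{\Sigma_{H'}}$ on $U^2$. For $Z\in U^2$, we thus have
$$\Phi_H(P)\Phi_H(Z)=Q(P,Z)=\Phi_{H'}(P)\Phi_{H'}(Z).$$
With (5), this gives $\Phi_H=\Phi_{H'}$ on $U$. Then $L^2_{\Sigma_H}=L^2_{\Sigma_{H'}}$ on $U^2$, and this form is nonzero. The positive factor of proportionality between $\Sigma_H|_U$ and $\Sigma_{H'}|_U$ is therefore $1$. By Lemma 13, $Q$ is $2$-standard.

**Ranks $3\le r\le n-2$.** Let $K\subset E$ have dimension $r-2$. By Lemma 12, $Q/K$ satisfies $(\mathrm R_2)$ in dimension $m=n-r+2\ge4$, so it is $2$-standard. By Lemma 3, the restriction of $Q^*$ to $(K^\perp)^2$ is $(n-r)$-standard.

Every $m$-dimensional subspace of $E^*$ has the form $K^\perp$. If two of them meet in dimension $m-1=(n-r)+1\ge3$, then their data $(\Sigma,\Phi)$ agree on the intersection, by the uniqueness part of Lemma 3. Lemma 13 now shows that $Q^*$ is $(n-r)$-standard. By Lemma 3, $Q$ is $r$-standard. ∎
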